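# Neighbors as Surrogates: Safe and Efficient Prediction-Powered Inference for Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent data, the recalibrated prediction-powered estimator (RePPI) of Ji, Lei and Zrnic has two guarantees. It is never asymptotically worse than using the labels alone, and it is efficient if its score is learned consistently. We show that serial dependence can break both guarantees by unbounded factors, and we restore them. For a stationary mixing sequence and any exogenous labeling schedule with limiting frequencies, we determine the exact local asymptotic minimax covariance over all estimators. Block, random and periodic labeling are all covered. A single convex estimator attains the bound and gives valid confidence sets. It requires only second moments, allows nonsmooth losses, and makes no convergence assumption on the learner. For independent data the bound is the optimal RePPI covariance. In general, attaining it requires neighboring predictions, and also neighboring labels, to serve as surrogates.

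## 1 Introduction

Expensive outcomes are often measured along a sequence. A clinician scores some epochs of a sleep recording, an analyst codes some days of a news stream, and a reference instrument checks a cheap sensor once a week. A pre-trained model can predict the outcome at every time. Prediction-powered inference (PPI) [1, 2] combines such predictions with the available labels without trusting the model.

Ji, Lei and Zrnic [12] connect PPI with the surrogate outcome model [6, 16]. Their main result, Theorem 2 of that paper, shows that a learned and optimally tuned correction is *safe*: its asymptotic covariance is at most that of the labeled-only ("XY-only") estimator. It is also *efficient* when the learner is consistent. The theorem assumes independent observations, which the authors list among its limitations.

### 1.1 Predictions along a Sequence

Dependence changes which estimator should be used, so correcting the standard errors is not enough. The prediction at one time is informative about outcomes at other times. The same holds for an observed label. The useful surrogates for a missing outcome therefore depend on which of its neighbors are labeled.

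Even if each record is simply labeled or unlabeled, a window of $m$ records can show $2^m$ observation patterns. These patterns are not nested, and in general no fixed $m$ suffices. A single conditional expectation no longer describes the optimal correction.

### 1.2 Recalibration over Windows

We extend the theorem of [12] to stationary sequences and strengthen its conclusion.

- **Optimal correction.** Theorem 1 identifies the smallest covariance $\Sigma^\star$ among corrections built from windows.
- **Exact efficiency bound.** Theorem 2, our main result, shows that $\Sigma^\star$ is the local minimax bound for *all* estimators. It also gives an estimator that attains the bound whatever the learner returns.
- **Size of the gain.** Section 4 shows that RePPI with its oracle score can be arbitrarily worse than the XY-only estimator. It also shows that augmented inverse probability weighted (AIPW) estimators can be arbitrarily inefficient, even if they impute from the whole sequence of predictions.

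## 2 A Review of RePPI and the Dependent-Data Model

### 2.1 Recalibrated PPI

Write $V=(Z,Y)$, where $Z=(X,\hat Y)$ contains covariates and predictions. The target $\theta^\star\in\mathbb R^d$ minimizes $\mathbb E\,\ell_\theta(V)$ for a convex loss. Let $\psi=\nabla\ell_{\theta^\star}$, and let $H$ be the Hessian of the risk at $\theta^\star$.

Given $n$ labeled and $N$ unlabeled independent records, RePPI minimizes a cross-fitted version of
$$
\frac1n\sum_{\rm lab}\ell_\theta(V_t)-\frac{N}{n+N}\,\theta^\top\hat M\Big\{\frac1n\sum_{\rm lab}\hat s(Z_t)-\frac1N\sum_{\rm unlab}\hat s(Z_t)\Big\}. \tag{1}
$$
Suppose $n/(n+N)\to p$ and $\hat s$ converges in $L^2$ to a fixed function $s$. Then [12] proves $\sqrt n$-asymptotic normality, with a covariance $\Sigma_s^{\rm RePPI}$ no larger than the XY-only covariance. The best case is $s=s^\star:=\mathbb E[\psi\mid Z]$, which gives
$$
H^{-1}\{\operatorname{Cov}(\psi)-(1-p)\operatorname{Cov}(s^\star)\}H^{-1}. \tag{2}
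$$

### 2.2 Stationary Data and Labeling Schedules

Let $(V_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of random vectors with law $P$. Write $P_m$ for the law of $V_{1:m}$. We observe parts of $V_1,\dots,V_T$, where $T=n+N$. From now on, estimators are scaled by $\sqrt T$.

Let $\rho_k$ be the maximal correlation between $(V_t)_{t\le0}$ and $(V_t)_{t\ge k}$. Let $\beta_k$ be the total variation distance between their joint law and the product of their laws.

**Assumption 1.** For some $B>0$ and $\gamma>1$, $\max(\rho_k,\beta_k)\le Bk^{-\gamma}$ for all $k\ge1$.

This covers finitely dependent sequences, stable Gaussian autoregressions and uniformly ergodic Markov chains, as well as hidden Markov models built on them.

The *pattern* $D_t$ is the set of coordinates observed at time $t$. We write $\mathbf 1$ for the complete pattern and $\mathbf 0$ for the pattern that reveals only $Z_t$. A *word* $w$ of length $m$ is a sequence of $m$ patterns. A function of $V_{1:m}$ is *$w$-observable* if it uses only the coordinates revealed by $w$. Put
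$$
\hat\nu(w)=T^{-1}\#\{t\le T-m+1:D_{t:t+m-1}=w\}.
$$

**Assumption 2.** The schedule $D_{1:T}$ is independent of $V$. It may be random and may change with $T$. For every word, $\hat\nu(w)$ converges in probability to a constant $\nu(w)$, and $p:=\nu(\mathbf 1)>0$. In addition, one of the following holds:

- (i) $\nu(\mathbf 0)+\nu(\mathbf 1)=1$;
- (ii) $\nu(\mathbf 1^m)>0$ for every $m$.

Case (i) is the usual labeled/unlabeled setting, with no further restriction on where the labels fall. Case (ii) also allows covariates to be missing in non-nested patterns, as in the extension proposed in the appendix of [12].

**Assumption 3.** The loss is finite and convex in $\theta\in\mathbb R^d$, and almost surely differentiable at $\theta^\star$. It has a measurable subgradient $\psi_\theta$ with $\|\psi_\theta\|\le F\in L^2(P_1)$ for all $\theta$ near $\theta^\star$. The risk $L(\theta)=\mathbb E(\ell_\theta-\ell_{\theta^\star})$ satisfies $L(\theta^\star+x)=\frac12x^\top Hx+o(\|x\|^2)$ with $H\succ0$.

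Nonsmooth losses such as the quantile loss are allowed. We write
$$
S_m=\sum_{t=1}^m\psi(V_t),\qquad \Omega=\lim_m m^{-1}\operatorname{Cov}(S_m).
$$

### 2.3 Methodological Contribution

For independent data, the optimal correction is due to Robins, Rotnitzky and Zhao [16]. Efficient or calibrated constructions appear in [12, 14, 20, 22]. Berrett [3] derives and attains the local minimax bound for non-nested patterns. We claim no new efficiency bound for independent data.

For dependent data, the closest works are the following.

- Salerno, Wu and McCormick [17] give valid inference for the usual doubly robust estimator under spatial dependence. They correct its variance estimate and leave the point estimator unchanged.
- Spatial finite populations, clusters and longitudinal records are treated in [19], [4] and [23].
- Lynch and Wachter [15] combine a given list of moment conditions across time series of unequal length.
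- The preprint [24] shows that optimally weighted GMM is locally minimax in moment restriction models for time series.

To our knowledge, none of these gives the efficiency bound for a nonparametric stationary sequence with missing labels. Our lower bound rests on restarting the sequence at rare random times. This makes it possible to perturb each segment in its own least favorable direction, while keeping stationarity and the mixing rate.

## 3 Our Method: Window-Recalibrated PPI

### 3.1 Optimal Imputed Loss

A *contrast* is a triple $(w,w',f)$, where $w\ne w'$ have the same length $m$ and the real function $f$ is observable under both. Its statistic is
$$
\frac1T\sum_t\alpha_t f(V_{t:t+m-1}),\qquad
\alpha_t=\hat\nu(w')1\{D_{t:t+m-1}=w\}-\hat\nu(w)1\{D_{t:t+m-1}=w'\}. \tag{3}
$$
We set $\alpha_t=0$ if the window passes time $T$. Since $\sum_t\alpha_t=0$, the statistic has mean zero under every stationary law for which $f$ is integrable.

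Stack finitely many such statistics in a vector $C$. For a matrix $M$, the *window PPI estimator* minimizes the convex objective
$$
\frac1n\sum_{t:D_t=\mathbf 1}\ell_\theta(V_t)-\theta^\top MC. \tag{4}
$$
The objective (1) is the case $m=1$, $(w,w')=(\mathbf 1,\mathbf 0)$.

To describe the best correction, let $\mathcal W_m$ be the words of length $m$ with $\nu(w)>0$. Let $\mathcal G_m$ be the Hilbert space of families $g=(g_w)_{w\in\mathcal W_m}$, where each $g_w\in L^2(P_m)$ is centered and $w$-observable. Its norm is
$$
\|g\|^2=\sum_w\nu(w)\,\mathbb E g_w^2.
$$
For a square-integrable contrast with $w,w'\in\mathcal W_m$, let $[w,w',f]$ be the family with entry $(f-\mathbb Ef)/\nu(w)$ at $w$, entry $-(f-\mathbb Ef)/\nu(w')$ at $w'$, and zeros elsewhere. Let $\mathcal C_m$ be the span of these families. Define
$$
a^{(m)}_w=\frac1p\sum_{j:w_j=\mathbf 1}\psi(V_j),\qquad
u^\top\Gamma_mu=\frac1m\inf_{c\in\mathcal C_m}\|u^\top a^{(m)}-c\|^2. \tag{5}
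$$
A squared distance from a subspace is a quadratic form, so (5) defines a matrix $\Gamma_m\succeq0$. Finally, let $\Pi_w$ be conditional expectation given the coordinates revealed by $w$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) The limit $\Gamma^\star=\lim_m\Gamma_m$ exists. Put $\Sigma^\star=H^{-1}\Gamma^\star H^{-1}$.*

*(b) Every estimator (4) with fixed square-integrable contrasts and fixed $M$ is asymptotically normal. For each $u$, the infimum of their asymptotic variances in direction $u$ is $u^\top\Sigma^\star u$. In particular, $\Sigma^\star\preceq\Sigma^{\rm XY}$, the covariance of the XY-only estimator.*

*(c) Under Assumption 2(ii), the operator $\mathcal I_m=\sum_w\nu(w)\Pi_w$ is invertible on $L^2(P_m)$, and*
$$
\Gamma^\star=\lim_{m\to\infty}\frac1m\,\mathbb E\big[S_m(\mathcal I_m^{-1}S_m)^\top\big]. \tag{6}
$$

### 3.2 An Efficient Implementation

Fix an enumeration of all contrasts whose function is the indicator of a box with rational endpoints, in the coordinates shared by the two words. We call this list the *dictionary*.

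Choose integers $K=K_T\to\infty$ with $K=T^{o(1)}$. Split $1,\dots,T$ into consecutive batches of length $b=\lceil T^{1/5}\rceil$, the last possibly shorter. For vector sequences $x,y$, put
$$
\langle x,y\rangle_b=\frac1T\sum_{\text{batches }\mathcal B}\Big(\sum_{t\in\mathcal B}x_t\Big)\Big(\sum_{t\in\mathcal B}y_t\Big)^\top.
$$

> **Algorithm 1: Window-recalibrated PPI**
>
> **Step 1.** Without looking at $V$, choose a training set of at most $K$ intervals with total length $o(T)$. It may be empty. Run any learner on it to obtain at most $K$ contrasts with $m\le K$ and $|f|\le K$. Then set $D_t=\varnothing$ at all times within $\sqrt T$ of the training set. All later quantities use this modified schedule.
>
> **Step 2.** Add those of the first $K$ dictionary entries that have $m\le K$.
>
> **Step 3.** Round the XY-only estimator to the grid $T^{-1/2}\mathbb Z^d$. Call the result $\hat\theta_0$.
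>
> **Step 4.** Let $\bar\psi_\theta$ be the labeled average of $\psi_\theta$, and set
> $$\hat\zeta_t=(T/n)1\{D_t=\mathbf 1\}\{\psi_{\hat\theta_0}(V_t)-\bar\psi_{\hat\theta_0}\}.$$
> Let $\hat\xi_t$ have one entry $\alpha_t\{f(V_{t:t+m-1})-\bar f\}$ for each contrast, where $\bar f$ averages over the windows with $\alpha_t\neq0$. Set
> $$\hat M=\langle\hat\zeta,\hat\xi\rangle_b\big(\langle\hat\xi,\hat\xi\rangle_b+K^{-1}I\big)^{-1}.$$
>
> **Step 5.** Let $\hat\theta$ minimize (4) with $M=\hat M$.
>
> **Step 6.** Let $\hat H$ have $j$th column $T^{1/4}(\bar\psi_{\hat\theta_0+T^{-1/4}e_j}-\bar\psi_{\hat\theta_0})$. Report $\hat\theta$ and
> $$\hat\Sigma=\hat H^{-1}\langle\hat\zeta-\hat M\hat\xi,\hat\zeta-\hat M\hat\xi\rangle_b\,\hat H^{-\top}.$$

The minimizers and inverses exist with probability tending to one. Otherwise the output may be set arbitrarily.

For the minimax statement we need neighborhoods of $P$. Let $\mathcal U_\epsilon$ contain the stationary laws $Q$ that satisfy Assumption 1 with $2B$ in place of $B$, together with
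$$
d_{\rm TV}(Q_{\lceil1/\epsilon\rceil},P_{\lceil1/\epsilon\rceil})\le\epsilon,\qquad |dQ_1/dP_1-1|\le\epsilon.
$$
Let $\theta(Q)$ be the target under $Q$. The law of the schedule does not vary with $Q$. Below, $\mathsf N\sim\mathcal N(0,I_d)$ is independent of everything else.

**Theorem 2.** *Let Assumptions 1–3 hold, and use any learner in Algorithm 1.*

*(a) **Validity.** The bounded Lipschitz distance between the laws of $(\sqrt T(\hat\theta-\theta^\star),\hat\Sigma)$ and $(\hat\Sigma^{1/2}\mathsf N,\hat\Sigma)$ tends to zero. If $\Omega\succ0$, then*
$$
\hat\Sigma^{-1/2}\sqrt T(\hat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,I_d).
$$

*(b) **Safety and efficiency.** We have $\hat\Sigma\preceq\Sigma^\star+o_P(1)I$. If $K$ grows slowly enough for (7) below, then $\hat\Sigma\xrightarrow{p}\Sigma^\star$ and*
$$
\sqrt T(\hat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,\Sigma^\star).
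$$
*If Step 2 is omitted, (a) still holds and $\hat\Sigma\preceq\Sigma^{\rm XY}+o_P(1)I$.*

*(c) **Optimality among all estimators.** Suppose also that $L$ is $C^2$ near $\theta^\star$. Let $\Lambda\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. For every estimator sequence $\tilde\theta$ and every sufficiently small $\epsilon>0$,*
$$
\liminf_T\sup_{Q\in\mathcal U_\epsilon}\mathbb E_Q\Lambda\big(\sqrt T(\tilde\theta-\theta(Q))\big)\ \ge\ \mathbb E\Lambda\big((\Sigma^\star)^{1/2}\mathsf N\big).
$$
*Algorithm 1 attains this bound, with or without (7):*
$$
\lim_{\epsilon\downarrow0}\limsup_T\sup_{Q\in\mathcal U_\epsilon}\mathbb E_Q\Lambda\big(\sqrt T(\hat\theta-\theta(Q))\big)=\mathbb E\Lambda\big((\Sigma^\star)^{1/2}\mathsf N\big).
$$

When $\Omega\succ0$, the interval $\hat\theta_j\pm z_{1-\alpha/2}(\hat\Sigma_{jj}/T)^{1/2}$ therefore has asymptotic coverage $1-\alpha$.

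**Remark 1 (Comparison with [12]).** For independent data with the labeled records listed first, $p\Sigma^\star$ equals (2); see Proposition 1. The factor $p$ converts $\sqrt T$ scaling to $\sqrt n$ scaling. Thus $p\Sigma^\star\preceq\Sigma_s^{\rm RePPI}$ for every $s$. Theorem 2 does not require the fitted score to converge or to have a nonsingular covariance.

**Remark 2 (Growth of $K$).** Put $\Delta_T(l)=\max_{m\le l}\sum_{w\text{ of length }m}|\hat\nu(w)-\nu(w)|$. The condition in part (b) is
$$
5^K\{\Delta_T(2^{K+1})+T^{-1}\}\xrightarrow{p}0. \tag{7}
$$
It does not involve $P$, and by Assumption 2 it holds for some $K\to\infty$. It is used only to rule out a covariance *smaller* than $\Sigma^\star$ at an individual law.

**Remark 3 (Role of the learner).** The dictionary guarantees efficiency in the limit, but it may approach that limit slowly. By (12) below, the estimator also competes with every linear combination of the learned contrasts, up to the ridge penalty. Natural candidates are regressions of a window's total gradient on the coordinates that two words share.

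## 4 Why Are Windows Important? Stylized Models

The examples estimate a mean under squared loss, so $H=1$. We take $0<p<1$.

### 4.1 Block Labeling

Suppose the first $n$ records are labeled and the others reveal $Z_t$.

**Proposition 1.** *Under Assumptions 1 and 3, if $n/T\to p$, then*
$$
\Gamma^\star=\Omega+\frac{1-p}{p}\lim_m\frac1m\,\mathbb E\operatorname{Cov}(S_m\mid Z_{1:m}).
$$
*In particular, let $Z_t=\hat Y_t$ and $Y_t=\theta^\star+a\hat Y_t+a'\hat Y_{t-1}+\sigma\varepsilon_t$, where $a\ne0$ and all $\hat Y_t,\varepsilon_t$ are independent standard normals. With the oracle score and tuning in RePPI,*
$$
\Sigma^{\rm XY}=\frac{(a+a')^2+\sigma^2}{p},\qquad
\Sigma^\star=(a+a')^2+\frac{\sigma^2}{p},\qquad
\Sigma^{\rm RePPI}=\Sigma^\star+\frac{1-p}{p}a'^2.
$$

For $a'=-a$, the ratio $\Sigma^{\rm RePPI}/\Sigma^{\rm XY}$ is $1+(1-p)a^2/\sigma^2$. Safety can therefore fail by any factor, even for a 1-dependent Gaussian sequence.

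### 4.2 Random Labeling

Label each time independently with probability $p$. Let $Z_t=\hat Y_t$ and $Y_t=\theta^\star+\hat Y_t+e_t$. The $\hat Y_t$ are independent $\mathcal N(0,\tau^2)$. The errors are independent of the predictions and form a centered Gaussian sequence with $\operatorname{Cov}(e_s,e_t)=\phi^{|s-t|}$, where $|\phi|<1$. The predictions are thus calibrated up to a shift, but their errors are autocorrelated.

**Proposition 2.** *In this model, $\Omega=\tau^2+(1+\phi)/(1-\phi)$ and*
$$
\Sigma^\star=\tau^2+\frac1J,\qquad J=p^2\sum_{k\ge1}(1-p)^{k-1}\frac{1-\phi^k}{1+\phi^k}.
$$
*Let $\mu_t$ be any square-integrable functions of the entire prediction sequence. The AIPW estimator*
$$
\frac1T\sum_t\Big[\mu_t+\frac{1\{D_t=\mathbf 1\}}{p}(Y_t-\mu_t)\Big]
$$
*satisfies $\liminf_T T\operatorname{Var}\ge\Omega+(1-p)/p$. In contrast, $\Sigma^\star-\Omega\to0$ as $|\phi|\to1$.*

Here $\Omega$ is the variance with every outcome labeled. Neighboring labels can thus remove almost the whole cost of missingness, while no recalibration of the predictions brings that cost below $(1-p)/p$. The ratio of total variances diverges as $\phi\to-1$ and $\tau\to0$.

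### 4.3 Periodic Labeling

This example explains why $\mathcal U_\epsilon$ includes laws whose windows are not dominated by those of $P$. Let $Y_t=(A_t,A_{t+1})$ with independent $A_t\sim\mathcal N(\theta^\star,1)$. There are no predictions, the even times are labeled, and the target is the mean of the first coordinate.

The two words in $\mathcal W_m$ share no coordinates, so $\Sigma^\star=\Sigma^{\rm XY}=2$. Someone who knew that consecutive records overlap could average both coordinates and obtain variance $1$. Every $Q$ with $Q_2\ll P_2$ keeps that overlap. However, the observed data have exactly the same law as for independent records $Y_t\sim\mathcal N((\theta^\star,\theta^\star)^\top,I_2)$. Restricting to dominated alternatives would grant knowledge that the data cannot supply.

## 5 Conclusion

Safety and efficiency extend to dependent data once the correction compares windows with different observation patterns. The resulting covariance is the exact local minimax bound, and a convex objective attains it.

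The guarantees are asymptotic, and we give no rate for the dictionary approximation. The schedule must be independent of the data. In the lower bound the neighborhood is fixed before $T\to\infty$; we do not claim the same bound over alternatives contiguous to $P$. Data-dependent labeling and spatial fields are not covered.

## A Relationship with Broader Literature

**Moment conditions.** Contrasts are auxiliary moment conditions, and weighting them by long-run covariance follows [10, 15]. Reaching efficiency through a growing list of moments goes back to [5], and is used for independent semi-supervised data in [22]. The linear correction in (4) comes from [12].

**Missing data and survey sampling.** For a fixed window, $\mathcal I_m$ is the information operator for independent incomplete records [3, 16]. Under Assumption 2(ii), $m\Gamma_m$ is the smallest covariance of a design-unbiased estimator of $S_m$. It is a counterpart, for correlated populations, of the Godambe–Joshi bound [8].

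**Efficiency theory.** Minimax bounds over nonparametric neighborhoods follow [13]. Efficiency for fully observed Markov chains is treated in [9]. Approximating a process by independent segments is a standard device in ergodic theory [18]. We also use Bernstein's blocking argument, batch means, Le Cam's discretization of a pilot estimator, and the ANOVA decomposition [7].

## B Proofs from Section 3

### B.1 Preliminaries

Except in Section B.4, we may treat the schedule as deterministic. Indeed, every subsequence has a further subsequence along which all word frequencies converge almost surely, as does (7) when it is assumed. We then condition on the schedule.

We work under laws $Q_T$ of one of two kinds. Either $Q_T\equiv P$, or $L$ is $C^2$ near $\theta^\star$ and $Q_T\in\mathcal U_{\epsilon_T}$ with $\epsilon_T\to0$. Write $\theta_T=\theta(Q_T)$ and $L_Q(\theta)=\mathbb E_Q(\ell_\theta-\ell_{\theta^\star})$. In both cases $\theta_T\to\theta^\star$, $\mathbb E\psi_{\theta_T}=0$, and
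$$
r_T^{-2}\{L_{Q_T}(\theta_T+r_Tx)-L_{Q_T}(\theta_T)\}\to\tfrac12x^\top Hx\quad\text{whenever }r_T\to0. \tag{8}
$$

For $Q_T\equiv P$ this is Assumption 3. In the second case, differentiability of $L$ and convexity make the loss almost surely differentiable at each $\theta$ near $\theta^\star$. The remainder $\ell_{\theta+x}-\ell_\theta-x^\top\psi_\theta$ is nonnegative, so its means under $Q\in\mathcal U_\epsilon$ and under $P$ agree within a factor $1\pm\epsilon$. Hence $L_Q$ is uniformly strongly convex near $\theta^\star$. Also $\|\nabla L_Q(\theta^\star)\|\le\epsilon\,\mathbb E_PF$. For small $\epsilon$ the minimizer is therefore unique and equals $\theta^\star+O(\epsilon)$. The same comparison of remainders gives (8).

**Lemma 1.** *Put $\bar\rho=2B\sum_{k\ge1}k^{-\gamma}$. Let $G_t$ be square-integrable functions of $V_{t:t+m-1}$, for $t$ in a finite set. For every integer $l\ge1$,*
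$$
\operatorname{Var}\Big(\sum_tG_t\Big)\le(m+l)(1+2\bar\rho/l)\sum_t\operatorname{Var}G_t.
$$
*If consecutive windows are at distance at least $l$, then $|\operatorname{Var}(\sum G_t)-\sum\operatorname{Var}G_t|\le(2\bar\rho/l)\sum\operatorname{Var}G_t$.*

*Proof.* In the separated case, windows $j$ places apart have correlation at most $\rho_{jl}$. Monotonicity gives $\sum_j\rho_{jl}\le\bar\rho/l$, which proves the second claim. For the first, split the indices by residue modulo $m+l$ and apply Cauchy–Schwarz. ∎

Define
$$
U(\theta)=\frac{\sqrt T}{n}\sum_{D_t=\mathbf 1}\{\psi_\theta(V_t)-\mathbb E\psi_\theta\},\qquad U=U(\theta^\star).
$$
Subgradients are continuous at points of differentiability. For deterministic $\vartheta_T\to\theta^\star$, dominated convergence and Lemma 1 therefore give
$$
\mathbb E\|\psi_{\vartheta_T}-\psi\|^2\to0,\qquad\mathbb E\|U(\vartheta_T)-U\|^2\to0. \tag{9}
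$$

**Lemma 2.** *If $v_T=O_P(1)$, then with probability tending to one $n^{-1}\sum_{D_t=\mathbf 1}\ell_\theta(V_t)-\theta^\top v_T/\sqrt T$ has a minimizer $\check\theta$, and*
$$
\sqrt T(\check\theta-\theta_T)=-H^{-1}(U-v_T)+o_P(1).
$$

*Proof.* Fix $x$ and put $\theta=\theta_T+x/\sqrt T$. By convexity,
$$
0\le\ell_\theta-\ell_{\theta_T}-x^\top\psi_{\theta_T}/\sqrt T\le x^\top(\psi_\theta-\psi_{\theta_T})/\sqrt T.
$$
Sum the middle expression over labeled times and multiply by $T/n$. Its variance tends to zero by (9) and Lemma 1. Its mean tends to $x^\top Hx/2$ by (8). Hence $T$ times the increment of the objective is
$$
\tfrac12x^\top Hx+x^\top(U-v_T)+o_P(1).
$$
The Basic Corollary of [11] states that random convex functions with such a pointwise expansion, with $H\succ0$ and a linear coefficient bounded in probability, have minimizers within $o_P(1)$ of the minimizer of the quadratic. ∎

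**Lemma 3.** *Let $G_1,\dots,G_T$ be centered, with $G_t$ a function of $V_{t:t+m-1}$. Suppose $m$ and $\max_t\|G_t\|_\infty$ are at most $T^{o(1)}$. If $\operatorname{Var}(T^{-1/2}\sum G_t)\to\sigma^2$, then $T^{-1/2}\sum G_t\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*Proof.* Choose $a>0$ with $\frac12+a<\gamma(\frac12-2a)$. Alternate long and short blocks of lengths $\lceil T^{1/2-a}\rceil$ and $\lceil T^{1/2-2a}\rceil$. By Lemma 1, the short blocks contribute variance at most $T^{-a+o(1)}$, and the variances of the normalized long-block sums add up to $\sigma^2+o(1)$.

The long-block sums are within total variation $O(T^{1/2+a-\gamma(1/2-2a)})=o(1)$ of independent copies. Each normalized sum is bounded by $T^{-a+o(1)}$, so Lindeberg's theorem applies. ∎

Call a quantity *negligible* if it is $O_P(T^{-a})$ for some $a>0$. Multiplication by $T^{o(1)}$ preserves this property.

**Lemma 4.** *Let $x_t,y_t$ be centered vector functions of $V_{t:t+K-1}$. Suppose their dimensions, $\max_t\|x_t\|_{L^2}$ and $\max_t\|y_t\|_\infty$ are at most $T^{o(1)}$. Then*
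$$
\langle x,y\rangle_b-\operatorname{Cov}\Big(T^{-1/2}\sum x_t,\ T^{-1/2}\sum y_t\Big)
$$
*is negligible.*

*Proof.* Work entrywise. The bias consists of the pairs of times in different batches. At lag $k$ there are at most $T\min(1,k/b)$ such pairs in each order. With $\rho_j=1$ for $j\le0$, the bias is at most
$$
T^{o(1)}\sum_{k\ge1}\min(1,k/b)\rho_{k-K+1}\le T^{o(1)}b^{-\min(1,\gamma-1)}.
$$
Each of the $O(T/b)$ batch products has $L^2$ norm at most $b^2T^{o(1)}$ and uses a window of length at most $b+K$. By Lemma 1 the variance is at most $b^4T^{-1+o(1)}=T^{-1/5+o(1)}$. ∎

### B.2 Proof of Theorem 1

The frequencies $\nu$ are consistent and shift invariant. They define a stationary pattern sequence $\tilde D$, which we take independent of $V\sim P$. For $g\in\mathcal G_m$, put $g^{[t]}=g_{\tilde D_{t:t+m-1}}(V_{t:t+m-1})$.

For $c\in\mathcal C_m$, let $\sigma^2(u,c)$ be the long-run variance of
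$$
p^{-1}1\{\tilde D_t=\mathbf 1\}u^\top\psi(V_t)-c^{[t]}.
$$
This sequence is centered given $\tilde D$, so Assumption 1 makes its autocovariances summable. Let $\sigma_\star^2(u)$ be the infimum of $\sigma^2(u,c)$ over all $m$ and $c\in\mathcal C_m$.

Shorter contrasts embed in longer windows. Placing $[x,x',f]\in\mathcal C_k$ at given consecutive positions of a window of length $m$ produces
$$
\sum_{w,w'}\frac{\nu(w)\nu(w')}{\nu(x)\nu(x')}[w,w',f]\in\mathcal C_m, \tag{10}
$$
where $w,w'\in\mathcal W_m$ carry $x,x'$ at those positions.

*Proof of (a).* The sequence $(a^{(m)})^{[t]}/m$ is a moving average of $p^{-1}1\{\tilde D_t=\mathbf 1\}\psi(V_t)$. Hence $\sigma^2(u,c/m)$ is the long-run variance of $(u^\top a^{(m)}-c)^{[t]}/m$. Apply Lemma 1 given $\tilde D$, with $l=\lceil\sqrt m\rceil$, and minimize over $c$. This gives
$$
\sigma_\star^2(u)\le\{1+O(m^{-1/2})\}\,u^\top\Gamma_mu.
$$

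Conversely, fix $c\in\mathcal C_k$. By (10), $\sum_{j=1}^{m-k+1}c^{[j]}$ defines an element $\tilde c\in\mathcal C_m$. By the definition of long-run variance, $m^{-1}\|u^\top a^{(m)}-\tilde c\|^2\to\sigma^2(u,c)$. Thus $\limsup_m u^\top\Gamma_mu\le\sigma^2_\star(u)$.

So $u^\top\Gamma_mu\to\sigma_\star^2(u)$ for every $u$. By polarization $\Gamma_m$ converges, and $u^\top\Gamma^\star u=\sigma_\star^2(u)$. ∎

*Proof of (b).* Fix finitely many contrasts and a row vector $\mu$. Put
$$
c=\sum_j\mu_j\nu(w_j)\nu(w_j')[w_j,w_j',f_j],
$$
embedded in a common window by (10). Terms with a word of frequency zero are omitted. We claim that
$$
\operatorname{Var}(u^\top U-\sqrt T\mu C)\to\sigma^2(u,c). \tag{11}
$$
This holds under $P$ for square-integrable $f_j$, and under $Q_T$ for bounded $f_j$.

At each fixed lag, the averaged covariance converges because the word frequencies do. Under $Q_T$ we also use total variation convergence of the window laws, and the uniform integrability of $\|\psi\|^2$ that follows from $Q_{T,1}\le2P_1$. The mixing bound dominates the sum over lags, which proves (11).

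Now truncate $\psi$ and the $f_j$ at level $\log T$ and recenter. By Lemma 1, the error in $U-\sqrt TMC$ vanishes in $L^2$. Lemmas 2 and 3 then give asymptotic normality. Every element of every $\mathcal C_m$ arises as such a $c$. The infimum of the variances in direction $u$ is therefore $\sigma_\star^2(H^{-1}u)=u^\top\Sigma^\star u$. ∎

Part (c) follows from a duality lemma, which we also need for the lower bound.

Under Assumption 2(ii), put $P'=P$. Otherwise fix $\eta\in(0,1)$ and define $P'$ as follows: independently at each time, with probability $\eta$, replace $Y_t$ by a fresh draw from $P_1(\cdot\mid Z_t)$. Then $P'_1=P_1$. Independent randomization at each time does not increase $\rho_k$ or $\beta_k$. Primes denote objects computed under $P'$.

**Lemma 5.** *We have $\Gamma_m'\succeq(1-\eta)^m\Gamma_m$, with $\eta=0$ when $P'=P$. Moreover,*
$$
m\,u^\top\Gamma'_mu=\sup_h\Big\{2\mathbb E'[h\,u^\top S_m]-\sum_w\nu(w)\mathbb E'(\Pi'_wh)^2\Big\},
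$$
*where $h$ ranges over centered functions in $L^2(P'_m)$. Bounded centered functions give the same supremum.*

*Proof.* Since $P'_m\ge(1-\eta)^mP_m$, we have $L^2(P_m')\subseteq L^2(P_m)$ and $\operatorname{Var}'\ge(1-\eta)^m\operatorname{Var}$. The squared norm in (5) is a weighted sum of variances. This proves the first claim.

For centered $h$, define $Ah=(\Pi_w'h)_w\in\mathcal G_m'$. The adjoint is $A^*g=\sum_w\nu(w)g_w$, and $A^*a^{(m)}=S_m$. Clearly $\mathcal C'_m\subseteq\ker A^*$. We prove the reverse inclusion. Let $A^*g=0$.

Under Assumption 2(ii), $g=\sum_{w\ne\mathbf 1^m}[w,\mathbf 1^m,\nu(w)g_w]$.

Otherwise, identify each word with its set of labeled positions. Let $\mathsf E_t$ integrate $y_t$ against $P_1(\cdot\mid z_t)$. Resampling position $t$ turns $P'_m$ into its conditional law given that $t$ was resampled, and this law is at most $P'_m/\eta$. By Jensen's inequality, $\mathsf E_t$ is a well-defined bounded operator on $L^2(P_m')$. These operators are commuting idempotents. For $x\subseteq\{1,\dots,m\}$, put
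$$
\mathsf H_x=\prod_{t\in x}(I-\mathsf E_t)\prod_{t\notin x}\mathsf E_t.
$$
Then $\sum_x\mathsf H_x=I$. The function $\mathsf H_xg_w$ is $x$-observable, and it vanishes unless $x\subseteq w$.

For each $x$ contained in some $w_x\in\mathcal W_m$, applying $\mathsf H_x$ to $A^*g=0$ gives $\sum_{w\supseteq x}\nu(w)\mathsf H_xg_w=0$. So the centered version of the family $(\mathsf H_xg_w)_w$ equals
$$
\sum_{w\supseteq x,\ w\ne w_x}[w,w_x,\nu(w)\mathsf H_xg_w].
$$
Summing over $x$ shows that $g\in\mathcal C_m'$.

In both cases, the orthogonal complement of $\mathcal C'_m$ is the closure of the range of $A$. The squared distance in (5) is therefore $\sup_h\{2\langle u^\top a^{(m)},Ah\rangle-\|Ah\|^2\}$, which is the stated expression. Bounded centered functions are dense, so they give the same supremum. ∎

*Proof of (c).* The self-adjoint operator $\mathcal I_m$ satisfies $\mathcal I_m\succeq\nu(\mathbf 1^m)I$ and preserves means. The supremum in Lemma 5 is thus attained at $h=\mathcal I_m^{-1}u^\top S_m$, which gives (6). ∎

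### B.3 Proof of Theorem 2: The Estimator

**Step 1: The learned contrasts may be treated as fixed.** The algorithm erases $o(T)$ times, so the limiting word frequencies do not change. Training times and retained times form at most $2K+1$ alternating stretches, separated by more than $\sqrt T$.

Compare their joint law with the law that makes all stretches independent. This shows that the training data and the retained data are within total variation $4K\beta_{\lfloor\sqrt T\rfloor}\to0$ of being independent. We may therefore train on an independent copy of the sequence and condition on the output. It suffices to treat an arbitrary deterministic list of at most $2K$ contrasts with $m\le K$ and $|f|\le K$.

**Step 2: Population tuning.** Put $\Xi=\sqrt TC$ and
$$
M(\theta)=\operatorname{Cov}(U(\theta),\Xi)\{\operatorname{Cov}(\Xi)+K^{-1}I\}^{-1}.
$$
Write $M=M(\theta^\star)$, $R_T=U-M\Xi$ and $\Gamma^{(T)}=\operatorname{Cov}(R_T)$. Since $u^\top M$ solves a ridge regression, every row vector $\mu$ satisfies
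$$
u^\top\Gamma^{(T)}u+K^{-1}\|u^\top M\|^2\le\operatorname{Var}(u^\top U-\mu\Xi)+K^{-1}\|\mu\|^2. \tag{12}
$$
Taking $\mu=0$ shows that $\Gamma^{(T)}$ is bounded and $\|M\|=O(\sqrt K)$.

Ridge fitting is a linear contraction in $L^2$. By (9), for deterministic $\vartheta_T\to\theta^\star$,
$$
\mathbb E\|\{M(\vartheta_T)-M\}\Xi\|^2\le\mathbb E\|U(\vartheta_T)-U\|^2\to0. \tag{13}
$$

**Step 3: Estimated tuning.** We claim that
$$
(\hat M-M)\Xi\xrightarrow{p}0,\qquad
\langle\hat\zeta-\hat M\hat\xi,\hat\zeta-\hat M\hat\xi\rangle_b-\Gamma^{(T)}\xrightarrow{p}0,\qquad
\hat H\xrightarrow{p}H. \tag{14}
$$
Lemma 2 gives $\hat\theta_0=\theta_T+O_P(T^{-1/2})$. A ball of radius $O(T^{-1/2})$ contains a bounded number of grid points. By a union bound, it is enough to prove (14) with $\hat\theta_0$ replaced by an arbitrary deterministic sequence $\vartheta_T=\theta_T+O(T^{-1/2})$.

Let $\zeta_t,\xi_t$ be $\hat\zeta_t,\hat\xi_t$ with true means in place of sample means. Their sums divided by $\sqrt T$ are $U(\vartheta_T)$ and $\Xi$. For a contrast with $n_f$ nonzero weights, the centering error is $e_t=\alpha_t(\bar f-\mathbb Ef)$. Since $|\alpha_t|\le1$, Lemma 1 gives
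$$
\mathbb E\langle e,e\rangle_b\le(b/T)\,n_f\operatorname{Var}(\bar f)\le bT^{-1+o(1)}.
$$
The same bound holds for the centering of $\zeta$. By Cauchy–Schwarz, centering has a negligible effect on all batch products.

Lemma 4 now shows that $\langle\hat\xi,\hat\xi\rangle_b-\operatorname{Cov}(\Xi)$ and $\langle\hat\zeta,\hat\xi\rangle_b-\operatorname{Cov}(U(\vartheta_T),\Xi)$ are negligible. Both regularized inverses have norm at most $K$, so $\hat M-M(\vartheta_T)$ is negligible. Since $\mathbb E\|\Xi\|^2\le T^{o(1)}$, the first claim follows from (13).

For the second claim, expand the batch product. The only term not yet controlled is $\langle\zeta,\zeta\rangle_b$. Split $\psi_{\vartheta_T}$ into its parts on $\{F\le K\}$ and $\{F>K\}$, and center each. Lemma 4 applies to the first part. The second tends to zero in $L^2$. By Lemma 1 and Cauchy–Schwarz, it contributes $o_P(1)$ to both $\langle\zeta,\zeta\rangle_b$ and $\operatorname{Cov}(U(\vartheta_T))$. The batch product therefore equals $\operatorname{Cov}(U(\vartheta_T)-M(\vartheta_T)\Xi)+o_P(1)$. By (9) and (13), this is $\Gamma^{(T)}+o_P(1)$.

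For the third claim, put $r=T^{-1/4}$. By Lemma 1, $\hat H-\mathbb E\hat H=O_P(r)$. The vector $r^{-1}\mathbb E\psi_{\theta_T+rx}$ is a subgradient at $x$ of the convex function in (8). Subgradients of convex functions with a differentiable pointwise limit converge locally uniformly to its gradient, here $Hx$. Apply this at $x=(\vartheta_T-\theta_T)/r\to0$ and at $x+e_j$. It follows that $\mathbb E\hat H\to H$.

**Step 4: Validity.** Lemma 2 and (14) give
$$
\sqrt T(\hat\theta-\theta_T)=-H^{-1}R_T+o_P(1),\qquad\hat\Sigma=H^{-1}\Gamma^{(T)}H^{-1}+o_P(1).
$$
Consider any subsequence along which $\Gamma^{(T)}\to\Gamma$. Truncating $\psi$ on $\{F>K\}$ and recentering changes $R_T$ by $o(1)$ in $L^2$. Lemma 3 and the Cramér–Wold device then give $R_T\xrightarrow{d}\mathcal N(0,\Gamma)$. This proves the first assertion of (a).

For studentization, put $\bar U=T^{-1/2}\sum_{s=1}^T\{\psi(V_s)-\mathbb E\psi\}$. Summing covariances over lags shows that $\operatorname{Cov}(\bar U)$ and $\operatorname{Cov}(U,\bar U)$ both tend to $\Omega$. A row of $\operatorname{Cov}(\Xi,\bar U)$ is
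$$
\frac1T\sum_t\alpha_t\sum_{s=1}^T\operatorname{Cov}\big(f(V_{t:t+m-1}),\psi(V_s)\big).
$$
If $s$ ranged over $\mathbb Z$, the inner sum would not depend on $t$, and the expression would vanish. The omitted terms total at most $T^{o(1)}\sum_k\min(1,k/T)\rho_k$, which is negligible. Hence
$$
0\preceq\operatorname{Cov}(R_T-\bar U)=\Gamma^{(T)}-\Omega+o(1).
$$
If $\Omega\succ0$, every limit point $\Gamma$ is nonsingular, and the rest of (a) follows.

**Step 5: Safety and efficiency.** Taking $\mu=0$ in (12) gives $\hat\Sigma\preceq\Sigma^{\rm XY}+o_P(1)I$. Nothing so far has used the dictionary.

When the dictionary is included, any fixed finite combination of its entries is available for all large $T$. By (11) and (12), $\limsup_Tu^\top\Gamma^{(T)}u\le\sigma^2(u,c)$ for the corresponding $c$. Indicators of rational boxes span a dense subspace of $L^2$ under every Borel probability law. Also, $\sigma^2(u,\cdot)$ is continuous on $\mathcal C_m$ by Lemma 1. Therefore
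$$
\limsup_Tu^\top\Gamma^{(T)}u\le u^\top\Gamma^\star u\quad\text{for all }u.
$$
Every limit point of $\Gamma^{(T)}$ is thus at most $\Gamma^\star$, and $\hat\Sigma\preceq\Sigma^\star+o_P(1)I$.

Now let $Q_T\equiv P$ and assume (7). Let $c_T\in\mathcal C_K$ correspond to $\mu=u^\top M$ as in (11). Both $u^\top\Gamma^{(T)}u$ and $\sigma^2(u,c_T)$ are sums over lags of covariances of window functions with $L^2$ norm $K^{O(1)}$.

Put $l=2^K$. At a lag of at most $l$, the two terms differ only through $O(l)$ end effects and through word frequencies at lengths at most $2l$. These frequencies enter as averaging weights, through the $\alpha_t$, and through $T/n=1/\hat\nu(\mathbf 1)$. Assumption 1 bounds the larger lags. Consequently,
$$
|u^\top\Gamma^{(T)}u-\sigma^2(u,c_T)|\le K^{O(1)}\{l\Delta_T(2l)+l^2/T+l^{1-\gamma}\}\to0.
$$
Since $\sigma^2(u,c_T)\ge u^\top\Gamma^\star u$, we get $\Gamma^{(T)}\to\Gamma^\star$. This completes (b).

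**Step 6: The minimax upper bound.** By Anderson's inequality, $\mathbb E\Lambda(\Sigma^{1/2}\mathsf N)$ is nondecreasing in $\Sigma$. Steps 4 and 5 therefore bound the limiting risk by $\mathbb E\Lambda((\Sigma^\star)^{1/2}\mathsf N)$ along every sequence $Q_T\in\mathcal U_{\epsilon_T}$ with $\epsilon_T\to0$. If the upper bound in (c) failed, a diagonal choice would give such a sequence violating this bound. ∎

### B.4 Proof of Theorem 2: The Lower Bound

We use the local asymptotic minimax theorem in the following form [21, Theorem 3.11.5]. Let $h$ range over an inner product space. Suppose the log likelihood ratio of experiment $h$ to experiment $0$ is $\mathsf Z_T(h)-\|h\|^2/2$. Suppose that, under $h=0$, the finite-dimensional laws of $\mathsf Z_T$ converge to those of a centered Gaussian process with covariance $\langle h,h'\rangle$. Suppose also that $\sqrt T\{\theta_T(h)-\theta_T(0)\}\to\dot\theta(h)$, a continuous linear map. Then every estimator satisfies
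$$
\sup_{\mathcal F\text{ finite}}\liminf_T\max_{h\in\mathcal F}\mathbb E_h\Lambda\big(\sqrt T(\tilde\theta-\theta_T(h))\big)\ge\mathbb E\Lambda(\Sigma^{1/2}\mathsf N),
$$
where $u^\top\Sigma u=\sup_h\{2u^\top\dot\theta(h)-\|h\|^2\}$.

**Step 1: A stationary submodel.** Fix $\delta\in(0,1)$, an integer $\bar m$, and the law $P'$ of Lemma 5. Let $h=(h_m)_{m\le\bar m}$, where each $h_m$ is bounded and centered under $P'_m$. Put $h_m=0$ for $m>\bar m$.

Let $(\chi_t)_{t\in\mathbb Z}$ be independent Bernoulli($\delta$) variables. Cut the time axis between $t-1$ and $t$ whenever $\chi_t=1$. Fill the resulting segments independently, giving a segment of length $m$ the tilted law
$$
(1+h_m/\sqrt T)\,P'_m.
$$
For large $T$ this defines a stationary law $Q_{T,h}$. A given interval of length $m$ is a segment with probability $\omega_m=\delta^2(1-\delta)^{m-1}$, and $\sum_mm\omega_m=1$.

**Step 2: The submodel lies in $\mathcal U_\epsilon$.** For any integrable $f$,
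$$
\mathbb E_{Q_{T,h}}f(V_0)=\mathbb E_Pf(V_0)+T^{-1/2}\sum_{m\le\bar m}\omega_m\mathbb E'\Big[h_m\sum_{j=1}^mf(V_j)\Big]. \tag{15}
$$
So the marginal density ratio is uniformly $1+O(T^{-1/2})$. The law of $k$ consecutive records is within total variation $k(\delta+\eta)+O(T^{-1/2})$ of $P_k$. This meets the requirement of $\mathcal U_\epsilon$ when $\delta$ and $\eta$ are small.

It remains to bound the mixing coefficients between the past $(V_t)_{t\le0}$ and the future $(V_t)_{t\ge k}$. First let $k\ge2\bar m$, and condition on $\chi_{1:k}$. We use three facts.

1. If one of these cuts occurs, the past and the future are conditionally independent.
2. If none occurs, the segment containing $0$ and $k$ is longer than $\bar m$, so it is not tilted. The past and the future are then independent randomizations of the past and the future of one $P'$-sequence. Their conditional coefficients are at most $\rho_k(P)$ and $\beta_k(P)$.
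3. The conditional law of the past depends only on $\chi_{1:\bar m}$. Indeed, if none of those cuts occurs, the segment containing $0$ is not tilted, wherever it ends. Likewise, the conditional law of the future depends only on $\chi_{k-\bar m+1:k}$. These two vectors are independent.

By fact 3, the average of the products of the conditional laws is the product of the marginal laws. Facts 1 and 2, with convexity of total variation, give $\beta_k(Q_{T,h})\le\beta_k(P)$.

For functions $f$ of the past and $g$ of the future, fact 3 makes their conditional means independent. Hence
$$
|\operatorname{Cov}(f,g)|=|\mathbb E\operatorname{Cov}(f,g\mid\chi_{1:k})|\le\rho_k(P)\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.
$$

Now let $k<2\bar m$. Remove the tilt from the segments containing $0$ and $k$. For this modified law, facts 1 and 2 hold, and the conditional laws of the past and of the future do not depend on $\chi_{1:k}$. The same bounds therefore apply to it.

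Restoring the tilt multiplies the law by a density that is uniformly $1+O(T^{-1/2})$. This changes probabilities, and the variances and covariances of standardized functions, by $O(T^{-1/2})$ uniformly. Both coefficients are thus at most $Bk^{-\gamma}+O(T^{-1/2})$. Only finitely many $k$ are involved, so $Q_{T,h}\in\mathcal U_\epsilon$ for all large $T$.

**Step 3: The target.** Put $\Psi(h)=\sum_{m\le\bar m}\omega_m\mathbb E'[h_mS_m]$. By (15), Assumption 3 and dominated convergence,
$$
T\,L_{Q_{T,h}}(\theta^\star+x/\sqrt T)\to\tfrac12x^\top Hx+x^\top\Psi(h).
$$
Convexity gives $\sqrt T\{\theta(Q_{T,h})-\theta^\star\}\to-H^{-1}\Psi(h)$. Also $\theta(Q_{T,0})=\theta^\star$.

**Step 4: The likelihood.** Reveal all cuts to the statistician. This can only lower the minimax risk, and the law of the cuts does not depend on $h$. Given the cuts and the schedule, the segments are independent. A segment of length $m$ observed through the word $w$ contributes the factor $1+\Pi_w'h_m/\sqrt T$ to the likelihood ratio. At most two segments cross the ends of the sample, and they contribute $1+O(T^{-1/2})$.

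For fixed $m$, the indicators that $[t,t+m-1]$ is a segment are finitely dependent and independent of the schedule. The number of segments with word $w$ is therefore $T\omega_m\nu(w)+o_P(T)$.

The variables $\Pi_w'h_m$ are bounded, and they are centered under $h=0$. A second-order expansion of the logarithm and the conditional Lindeberg theorem give the required likelihood expansion, with
$$
\|h\|^2=\sum_{m\le\bar m}\omega_m\sum_w\nu(w)\,\mathbb E'(\Pi_w'h_m)^2.
$$
Joint convergence for several $h$ follows by linearity. By Lemma 5, $\Psi$ is bounded with respect to this seminorm. We may therefore restrict $h$ to an algebraic complement of its null space without changing the supremum in the minimax theorem.

**Step 5: Conclusion.** The supremum separates over $m$. By Lemma 5, the minimax theorem applies with
$$
\Sigma=H^{-1}\Big(\sum_{m\le\bar m}m\omega_m\Gamma_m'\Big)H^{-1}\succeq(1-\eta)^{\bar m}H^{-1}\Big(\sum_{m\le\bar m}m\omega_m\Gamma_m\Big)H^{-1}.
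$$
Let $\eta\to0$, then $\bar m\to\infty$, and then $\delta\to0$. The weights $m\omega_m$ sum to one, and each tends to zero with $\delta$. By Theorem 1(a), the right side tends to $\Sigma^\star$. Anderson's inequality and the continuity of $\Lambda$ give the lower bound. Together with Section B.3, this proves Theorem 2. ∎

## C Proofs from Section 4

### C.1 Block Labeling

*Proof of Proposition 1.* Here $\nu(\mathbf 1^m)=p$ and $\nu(\mathbf 0^m)=1-p$. With $\Pi=\Pi_{\mathbf 0^m}$,
$$
\mathcal I_m^{-1}=\{pI+(1-p)\Pi\}^{-1}=I+\frac{1-p}{p}(I-\Pi).
$$
The general formula follows from (6). For independent data it gives $p\Gamma^\star=\operatorname{Cov}(\psi)-(1-p)\operatorname{Cov}(s^\star)$, in agreement with (2).

In the example, $\Omega=(a+a')^2+\sigma^2$ and $\operatorname{Var}(S_m\mid Z_{1:m})=m\sigma^2+a'^2$. This gives $\Sigma^\star$, while $\Sigma^{\rm XY}=\Omega/p$.

The oracle score is $s^\star=-a\hat Y$, and its tuning coefficient is $1$. Up to $O_P(1/T)$, the error of (1) is
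$$
\frac{a'}{n}\sum_{t\le n}\hat Y_t+\frac aT\sum_{t\le T}\hat Y_t+\frac\sigma n\sum_{t\le n}\varepsilon_t.
$$
Its variance, multiplied by $T$, tends to $a'^2/p+a^2+2aa'+\sigma^2/p$, as stated. ∎

### C.2 Random Labeling

*Proof of Proposition 2.* Changing the sign of $\psi$, take $S_m=\sum_{t\le m}(\hat Y_t+e_t)$. For a word $w$, let $\lambda(w)$ be the vector of row sums of the inverse covariance matrix of the labeled errors, extended by zero to unlabeled positions. Then $\operatorname{Cov}(\lambda(w)^\top e,e_t)=1$ for each labeled $t$. Hence
$$
\Pi_w\{\lambda(\mathbf 1^m)^\top e\}=\lambda(w)^\top e,\qquad\operatorname{Var}(\lambda(w)^\top e)=\sum_t\lambda_t(w).
$$

Put $\kappa(k)=(1-\phi^k)/(1+\phi^k)$ and $\kappa(\infty)=1$. The labeled errors form a Gaussian Markov chain, whose tridiagonal precision matrix gives
$$
\lambda_t(w)=\tfrac12\{\kappa(k_-)+\kappa(k_+)\}\quad\text{for labeled }t.
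$$
Here $k_-$ and $k_+$ are the distances to the adjacent labeled positions in the window, taken to be $\infty$ if there is none. The gaps are geometric. Thus $\bar\lambda_t=\sum_w\nu(w)\lambda_t(w)$ is bounded away from zero, and
$$
\bar\lambda_t=J+O\big((1-p)^{\min(t-1,m-t)}\big).
$$

Taking $h=\sum_t\hat Y_t+J^{-1}\lambda(\mathbf 1^m)^\top e$ in Lemma 5 gives
$$
m\Gamma_m\ge m\tau^2+2m/J-J^{-2}\sum_t\bar\lambda_t=m(\tau^2+1/J)+O(1).
$$

For the reverse bound, put $g_w=\sum_t\hat Y_t+\sum_t\lambda_t(w)e_t/\bar\lambda_t$. Then $A^*g=S_m$, so $a^{(m)}-g\in\mathcal C_m$ and $m\Gamma_m\le\|g\|^2$. Replacing each $\bar\lambda_t$ by $J$ changes $g$ by $O(1)$ in norm. Hence $\|g\|^2/m\to\tau^2+1/J$, which proves the formula for $\Sigma^\star$.

Given $V$, the AIPW estimator is unbiased for the full sample mean $\bar Y$. Its variance, multiplied by $T$, is
$$
T\operatorname{Var}(\bar Y)+\frac{1-p}{pT}\sum_t\mathbb E(Y_t-\mu_t)^2.
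$$
Each expectation is at least $1$, because $e_t$ is independent of all predictions. This gives the stated bound.

Finally, $\Sigma^\star-\Omega=1/J-1/\kappa(1)$. As $\phi\to-1$, we have $J\ge p^2\kappa(1)\to\infty$, so both terms vanish. As $\phi=e^{-x}\to1$, we have $\kappa(k)=\tanh(kx/2)=kx/2+O(k^3x^3)$. Both $J$ and $\kappa(1)$ then equal $x/2+O(x^3)$, and the difference of their reciprocals is $O(x)$. ∎
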